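\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\xb}{\mathbf x}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\risk}{\mathfrak R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{Minimax Rates for the Sparse Single Index Model\\ with Infinite-Variance Covariates}
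\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Yang and Yu showed that over-parameterized gradient descent estimates an $s$-sparse single index with squared error $s\log p/n$ when the covariates have a known density whose score has four moments. We determine how far this rate can be improved under their assumptions. For symmetric designs, it is minimax optimal if and only if the covariates have finite variance. For tail index $\gamma\in(0,2)$, $\gamma\ne1/2$, we find the minimax rate up to constants, both on their model class and on a scale-free enlargement of it. On the latter the rate is
$\{s\log(ep/s)/n\}^{2/\gamma}+(s/n)^{\max\{1,\,2/(1+2\gamma)\}}$.
Thus a dimension-free oracle rate is attainable with no minimum signal strength, and for $\gamma<1/2$ the index is estimable faster than root-$n$, although the link is unknown and need not be monotone. The upper bounds come from a new estimator that reads each coordinate off a first-passage time in a finite-shift form of Stein's identity. We also construct examples on which over-parameterized gradient descent is polynomially suboptimal at every stopping time. With Cauchy covariates, its squared error can exceed $n^{-1/2}$ while the minimax risk is of order $n^{-1}$.
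\end{abstract}

\section{Introduction}

In the single index model (SIM), the response is $Y=f(\la\xb,\beta^*\ra)+\epsilon$, where the link $f$ is unknown and $\beta^*\in\RR^p$ is a unit vector. When the entries of $\xb$ have a known density $p_0$ with score $S=-p_0'/p_0$, Stein's identity gives $\EE[Y S(\xb)]=\mu^*\beta^*$, where $\mu^*=\EE f'(\la\xb,\beta^*\ra)$. Estimating the index then reduces to estimating a mean \citep{stoker,yang}. \citet{fyy} denoise the empirical mean by early-stopped gradient descent on an over-parameterized quadratic loss. Assuming that $Y$ and the score have bounded fourth moments and that $\mu^*$ is a nonzero constant, they obtain squared errors of order $s\log p/n$ for $s$-sparse vectors and $rd\log d/n$ for $d\times d$ matrices of rank $r$. They describe these rates as minimax optimal, the second up to a logarithm, by comparison with lower bounds for linear models.

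Those lower bounds concern designs with bounded second moments. A moment condition on the score is of a different nature, since it does not restrict heavy tails. The Cauchy density, for example, has a bounded score. As $p_0$ is known, the relevant benchmark is the minimax risk for that particular $p_0$. This leads to the following question.
\begin{center}
\emph{For which known designs can the rate $s\log p/n$ be improved, and by how much?}
\end{center}

We show that, among symmetric designs, an improvement is possible exactly when the variance is infinite. Suppose that $p_0(x)\asymp(1+|x|)^{-1-\gamma}$ with $0<\gamma<2$ and $\gamma\neq1/2$. Write
\begin{equation}\label{eq:nu}
\nu=\max\{1,\,2/(1+2\gamma)\}.
\end{equation}
On the class considered by \citet{fyy}, we prove that the minimax squared error is of order
\begin{equation}\label{eq:intro}
s\Big(\frac{\log(ep/s)}{n}\Big)^{2/\gamma}+\frac{s^{(2-2/\gamma)_+}}{n^{\nu}} .
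\end{equation}
The rate changes form at $\gamma=1$ and again at $\gamma=1/2$. Part of the gain in \eqref{eq:intro} arises because, for these designs, a constant $\mu^*$ forces $\beta^*$ to have a few large entries. We therefore also study a larger, scale-free class in which every $s$-sparse direction is allowed. There the rate is $\{s\log(ep/s)/n\}^{2/\gamma}+(s/n)^\nu$, which still improves on $s\log p/n$.

The difficulty is to use extreme observations without knowing the link. Stein's identity describes how the mean response reacts to an infinitesimal shift of one covariate. Under a heavy-tailed design, a shift of large size $t$ can also be simulated by reweighting, at a variance of only $t^\gamma$. However, large shifts leave the range in which the mean response is linear. We use the fact that shifting the $j$th covariate traces one unknown curve, the same for all $j$, at a speed proportional to $\beta_j^*$. The time at which this curve reaches a fixed level is therefore exactly proportional to $1/|\beta_j^*|$, and we estimate that time. For $\gamma<1/2$, most of the information lies in observations where two large covariates cancel inside the index. A second stage extracts it by shifting pairs of covariates in opposite directions.

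In summary, we make three contributions. First, we prove matching upper and lower bounds for both classes, and we identify the signal strength needed for variable selection. Second, we prove that the gradient descent of \citet{fyy} cannot attain these rates at any stopping time, and neither can the Lasso, SCAD or MCP applied to their loss. Third, we characterize the symmetric designs for which their rate is optimal, with no regularity condition on the tails.

\subsection{Related Works}

Estimation through the score goes back to average derivative estimation \citep{stoker}. High-dimensional versions cover Gaussian designs \citep{plan}, elliptical designs \citep{gmw} and known densities \citep{yang,na,fyy}. Their guarantees for a sparse index are of order $s\log p/n$ or $s\log(ep/s)/n$. Lower bounds of this order are known for linear regression \citep{rwy} and for Gaussian index models \citep{yi}, and our finite-variance lower bound is a routine variant of these. Recent work on heavy-tailed designs treats sparse linear and logistic regression with at least two moments \citep{zhou}, and the asymptotics of empirical risk minimization with heavy-tailed entries \citep{takanami}. To our knowledge, minimax rates for a sparse index with an unknown link and infinite-variance covariates have not been obtained before.

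It is classical that infinite variance speeds up estimation in linear autoregression \citep{hannan,davis}. Stable designs are also used deliberately in sketching \citep{indyk}. The closest work of this kind is \citet{li}, who recovers the signs of a sparse vector from $O(s\log p)$ one-bit measurements under a stable design with index close to zero, and who observes empirically a large gain over marginal regression. There the link is known, and the algorithm recovers signs rather than magnitudes. The role of large regressors lying near the index hyperplane appears in the nonstationary binary choice model of \citet{park}. Our second stage borrows from \citet{hjs} the idea of repeatedly stretching a window in directions orthogonal to the current estimate of the index. It also uses the median-of-means device \citep{ny}.

\subsection{Notation}

We write $\|v\|_\gamma=(\sum_j|v_j|^\gamma)^{1/\gamma}$ for every $\gamma>0$, and $\mathbf e_j$ for the $j$th basis vector. The map $\clip_\tau$ is the projection onto $[-\tau,\tau]$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line. They depend only on $p_0$ and on the constants $\mu,M$ of Definition~\ref{def:sim}. If $v=0$, then $v/\|v\|_2$ means $\mathbf e_1$.

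\subsection{Roadmap}

The model classes are defined in \S\ref{sec:prelim}. The estimators and minimax rates are given in \S\ref{sec:minimax}. In \S\ref{sec:score} we study the limits of score-based estimation. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{High Dimensional Single Index Model}

Throughout, $p_0$ is a known, symmetric, absolutely continuous density on $\RR$ with finite Fisher information $J_0=\int S^2p_0$.

\begin{definition}[Sparse SIM]\label{def:sim}
Fix $\mu,M>0$. We observe $n$ independent copies $(\xb_i,y_i)$ of $(\xb,Y)$, where
\[
Y=f(\la\xb,\beta^*\ra)+\epsilon,\qquad \|\beta^*\|_2=1,\qquad \|\beta^*\|_0\le s,\qquad \EE Y^4\le M .
\]
The entries $x_1,\dots,x_p$ of $\xb$ are i.i.d.\ with density $p_0$. The noise $\epsilon$ has mean zero and is independent of $\xb$. The link $f$ is locally absolutely continuous, and $f'(\la\xb,\beta^*\ra)$ is integrable with mean $\mu^*$. The class $\cP_s$ consists of all such models with $\mu^*\ge\mu$.
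\end{definition}

When the score has four moments, $\cP_s$ is the setting of \citet[\S3.2]{fyy}. We interpret their exogenous noise as independent noise, and we fix the sign of $\beta^*$ by requiring $\mu^*>0$. For a class $\mathcal C$, the minimax risk is
\[
\risk(\mathcal C)=\inf_{\hat\beta}\sup_{\mathcal C}\EE\|\hat\beta-\beta^*\|_2^2 .
\]
We always take $M$ larger than a constant depending on $p_0$ and $\mu$, so that the class contains the examples constructed below.

\subsection{Infinite-Variance Designs}

\begin{assumption}\label{ass:tail}
For some $\gamma\in(0,2)$, we have $p_0(x)\asymp(1+|x|)^{-1-\gamma}$ on $\RR$.
\end{assumption}

Examples are the symmetric $\gamma$-stable law and Student's law with $\gamma$ degrees of freedom. The score of the latter is $(\gamma+1)x/(\gamma+x^2)$. It is bounded, so the results of \citet{fyy} apply to it.

Under Assumption~\ref{ass:tail}, the scale of $\la\xb,\beta^*\ra$ is $\|\beta^*\|_\gamma$. It is natural to measure the slope of the link on this scale.

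\begin{definition}[Scale-free class]
The class $\cQ_s$ consists of the models in Definition~\ref{def:sim} with $\|\beta^*\|_\gamma\,\mu^*\ge\mu$ in place of $\mu^*\ge\mu$.
\end{definition}

Since $\|\beta^*\|_\gamma\ge1$, we have $\cP_s\subset\cQ_s$. The classes $\cP_p$ and $\cQ_p$ impose no sparsity.

\section{Main Results for Minimax Estimation}\label{sec:minimax}

Assumption~\ref{ass:tail} is in force throughout this section.

\subsection{The First-Passage Estimator}

For $h\in\RR^p$, let $\cL_h(\xb)=\prod_jp_0(x_j-h_j)/p_0(x_j)$ be the likelihood ratio of the shifted design. Identity \eqref{eq:shift} below is a change of variables. The content of the lemma is that the resulting curve is close to linear on a fixed interval, uniformly over links and indices.

\begin{lemma}[Finite-shift Stein identity]\label{lem:shift}
There are constants $\tau,\ell,t_0>0$ such that the following holds for every model in $\cQ_p$. Let $\bar Y=\clip_\tau(Y)/\ell$ and $B=\tau/\ell$. There exist a positive multiple $\theta$ of $\beta^*$ and a function $G\colon\RR\to[-B,B]$ with
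\begin{equation}\label{eq:shift}
\EE[\bar Y\cL_h(\xb)]=G(\la\theta,h\ra)\qquad\text{for all }h\in\RR^p .
\end{equation}
They satisfy $\|\theta\|_\gamma\asymp1$, $t_0\|\theta\|_\infty\le1/2$, and $|G'-1|\le0.01$ on $[-4,4]$. The odd function $\Gamma(u)=\int_0^1\{G(uv)-G(-uv)\}\,dv$ satisfies $\Gamma(1)=1$. Moreover, $\|\beta^*\|_\gamma\,\mu^*\le C$.
\end{lemma}

The last assertion shows that $\|\beta^*\|_\gamma$ is bounded on $\cP_p$. Now define the finite-difference score
\[
K_t(x)=\frac1{p_0(x)}\int_0^1\{p_0(x-tv)-p_0(x+tv)\}\,dv .
\]
As $t\to0$, $K_t/t$ converges almost everywhere to $S$. By \eqref{eq:shift}, $\EE[\bar YK_t(x_j)]=\Gamma(\theta_jt)$, and this curve first leaves $(-1,1)$ at $t=1/|\theta_j|$.

\begin{algo}[First passage]\label{alg:fp}
The input is a number $L\ge1$. Set $T=(a_0n/L)^{1/\gamma}$, where $a_0\le1$ is a sufficiently small constant.
\begin{enumerate}
\item For each $j$, form $\hat H_j(t)=n^{-1}\sum_{i=1}^n\bar y_iK_t(x_{ij})$.
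\item Let $\hat t_j$ be the smallest $t\in[t_0,T]$ with $|\hat H_j(t)|\ge1$, and set $\hat\theta_j=\sign(\hat H_j(\hat t_j))/\hat t_j$. If there is no such $t$, set $\hat\theta_j=0$.
\item Output $\hat\beta=\hat\theta/\|\hat\theta\|_2$.
\end{enumerate}
\end{algo}

The algorithm consists of $p$ one-dimensional searches, and it does not estimate the link. There is no penalty, and sparsity comes from stopping the searches at time $T$.

\subsection{Refinement by Paired Shifts}

When $\gamma<1/2$ we refine $\hat\theta$. Given a current estimate $\vartheta$, the shift $V(\mathbf e_j/\vartheta_j-\mathbf e_k/\vartheta_k)$ changes the index by $V(\theta_j/\vartheta_j-\theta_k/\vartheta_k)$. A long shift of this form magnifies the difference between two relative errors.

\begin{algo}[Paired shifts]\label{alg:pair}
The inputs are $L\ge1$ and an integer $m\ge1$.
\begin{enumerate}
\item Compute $\hat\theta$ by Algorithm~\ref{alg:fp} on half of the sample, and set $\vartheta=\hat\theta$. Let $\pi$ be the probability vector proportional to $w_k=|\hat\theta_k|^\gamma\,\II\{|\hat\theta_k|^\gamma\ge a_1/m\}$, where $a_1$ is the constant in \eqref{eq:anchor}. If $w=0$, go to step 3.
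\item Let $R_i=40\cdot2^i$, and let $N$ be the largest integer with $R_N^{1+2\gamma}\le n/m$. For $i=0,\dots,N-1$, do the following simultaneously for all $j$ with $\hat\theta_j\ne0$. Let $V$ and $W$ be independent and uniform on $[0,R_i]$ and $[-1,1]$. Define
\[
U_{jk}^\pm=\EE_{V,W}\,\cL_{(W\pm V)\mathbf e_j/\vartheta_j\,\mp\,V\mathbf e_k/\vartheta_k},
\qquad
\Psi_j=\sum_{k\ne j,\ \pi_k>0}\pi_k(U^+_{jk}-U^-_{jk}).
\]
Take five fresh batches of size $n_i=\lfloor 2^{-(N-i)/4}n/60\rfloor$, and let $\hat D_j$ be the median of the five batch averages of $\bar y\,\Psi_j(\xb)$. Update $\vartheta_j\leftarrow\vartheta_j\exp\{\clip_1(\hat D_j)/R_i\}$.
\item Output $\hat\beta=\vartheta/\|\vartheta\|_2$.
\end{enumerate}
\end{algo}

Step 2 uses $5\sum_in_i<n/2$ observations in total.

\subsection{Theoretical Results}

Recall the exponent $\nu$ from \eqref{eq:nu}.

\begin{theorem}[Minimax rates]\label{thm:main}
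Let $\gamma\ne1/2$, $2\le s\le p$ and $L=\log(ep/s)$. If $n\ge CsL$, then
\[
\risk(\cQ_s)\asymp\Big(\frac{sL}{n}\Big)^{2/\gamma}+\Big(\frac sn\Big)^{\nu},
\qquad
\risk(\cP_s)\asymp s\Big(\frac{L}{n}\Big)^{2/\gamma}+\frac{s^{(2-2/\gamma)_+}}{n^{\nu}} .
\]
For $\gamma>1/2$, Algorithm~\ref{alg:fp} attains both rates. For $\gamma<1/2$, Algorithm~\ref{alg:pair} attains them with $m=s$ and $m=1$, respectively. For $\gamma=1/2$, Algorithm~\ref{alg:fp} satisfies the same upper bounds, and the lower bounds hold with the second terms divided by $\log n$.
\end{theorem}

In each rate, the first term is the cost of finding the support and the second is the cost of estimation on a known support. Since $2/\gamma>\nu$, the second term dominates on $\cQ_s$ as soon as $n\ge sL^{2/(2-\gamma\nu)}$. For Cauchy covariates, $n\ge Cs\log^2(ep/s)$ therefore gives the oracle rate $s/n$ uniformly over all $s$-sparse directions. In comparison, the oracle result of \citet{fyy} is for Gaussian designs and requires all nonzero entries to be at least of order $\sqrt{\log p/n}$.

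The exponents can be explained as follows. Changing a zero coordinate to $\delta$ moves the index visibly whenever $|x_j|\gtrsim1/\delta$, which has probability of order $\delta^\gamma$. Changing a coordinate of constant size by $\delta$ is harder to detect, because a large $x_j$ already sends the index to a region where the link may be flat. Such an observation is informative only if another covariate cancels it. At magnitude $R$ this has probability of order $R^{-1-2\gamma}$, so the information contributed is $\delta^2R^{1-2\gamma}$ for $R\le1/\delta$. Large $R$ dominates precisely when $\gamma<1/2$. The lower bounds use a single smooth monotone link, known up to scale, with Gaussian noise.

\begin{theorem}[Variable selection]\label{thm:select}
Let $p\ge2$, $L=\log(ep)$ and $n\ge CL$. For every model in $\cQ_p$, with probability at least $1-C/p$, Algorithm~\ref{alg:fp} selects no zero coordinate and finds the sign of every coordinate with
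$|\beta_j^*|\ge C\|\beta^*\|_\gamma(L/n)^{1/\gamma}$.
Conversely, every estimator misses the signed support with probability at least $1/4$ on some model in $\cP_2$ whose nonzero entries all have magnitude at least $c\|\beta^*\|_\gamma(L/n)^{1/\gamma}$.
\end{theorem}

On $\cP_s$, the selection threshold thus falls from $(\log p/n)^{1/2}$ to $(\log p/n)^{1/\gamma}$. Because $\|\beta^*\|_\gamma$ is bounded on this class, the structural assumptions can also be dropped.

\begin{corollary}[No sparsity or rank constraint]\label{cor:dense}
If $n\ge C\log(ep)$, then
\[
\risk(\cP_p)\lesssim\{\log(ep)/n\}^{2/\gamma-1}+n^{-\nu},
\]
and this is sharp when $p\ge n^2$. In particular, in the $d\times d$ matrix SIM of \citet[\S4.2]{fyy} with $\gamma\le1$, squared Frobenius risk $C\log(ed)/n$ is attainable at every rank.
\end{corollary}

For these designs, the matrix rate $rd\log d/n$ is therefore suboptimal by a factor of order at least $rd$.

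\section{Main Results for Score-Based Estimation}\label{sec:score}

\subsection{Over-Parameterized Gradient Descent}

We next show that a sharper analysis of the existing algorithm cannot give these improvements. Let $\Phi=n^{-1}\sum_iy_iS(\xb_i)$. The iteration of \citet{fyy} starts from $\mathbf w_0=\mathbf v_0=\alpha\mathbf 1$ with $\alpha>0$, and is given by
\begin{equation}\label{eq:gd}
\mathbf w_{t+1}=\mathbf w_t+\eta(\Phi-\beta_t)\odot\mathbf w_t,\qquad
\mathbf v_{t+1}=\mathbf v_t-\eta(\Phi-\beta_t)\odot\mathbf v_t,
\end{equation}
where $\beta_t=\mathbf w_t\odot\mathbf w_t-\mathbf v_t\odot\mathbf v_t$. In the examples below the response and the score are bounded, so their truncation step has no effect.

Call a vector $\hat\beta$ \emph{order-respecting} if $|\Phi_k|\ge2|\Phi_j|$ implies $|\hat\beta_k|\ge|\hat\beta_j|$. This property is preserved by rescaling. It holds for the Lasso, SCAD and MCP solutions for the loss $\|\beta\|_2^2-2\la\beta,\Phi\ra$ with any tuning, since these apply a monotone thresholding rule to $\Phi$.

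\begin{theorem}[Suboptimality at every stopping time]\label{thm:gd}
If $\eta>0$ and $\eta(\|\Phi\|_\infty+2\alpha^2)\le1/3$, then every iterate $\beta_t$ of \eqref{eq:gd} is order-respecting. Moreover, suppose that Assumption~\ref{ass:tail} holds, $S$ is bounded, $p\ge C$, $n\ge C\log p$ and $2\le s\le\sqrt p$. Then each of $\cP_s$ and $\cQ_s$ contains a model with $|Y|\le C$ on which, with probability at least $1/2$, all order-respecting vectors simultaneously satisfy
\[
\|\hat\beta-\beta^*\|_2^2\gtrsim
\begin{cases}
\min\{s\log p/n,\ (\log p/n)^{1-\gamma/2}\}&\text{for }\cP_s,\\
\min\{s^{2/\gamma}\log p/n,\ 1\}&\text{for }\cQ_s.
\end{cases}
\]
\end{theorem}

With high probability, the stepsize condition covers the range allowed by \citet{fyy} when $p$ is large. Within that range, $\alpha$, $\eta$ and the stopping time may be chosen with knowledge of $\beta^*$.

For Cauchy covariates with $p=n^2$ and $s=\lfloor\sqrt n\rfloor$, gradient descent has worst-case squared error at least of order $\sqrt{\log n/n}$ on $\cP_s$, while $\risk(\cP_s)\asymp1/n$. On $\cQ_s$ it needs $s^2\log p$ observations, in order, to reach a small constant error, whereas Algorithm~\ref{alg:fp} needs $s\log p$.

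\subsection{General Design}

Finally, we drop Assumption~\ref{ass:tail}.

\begin{theorem}[The role of the variance]\label{thm:iff}
Let $p_0$ be any symmetric density with finite Fisher information, and let $2\le s\le p$.
\begin{itemize}
\item[(a)] If $\EE x_1^2<\infty$ and $n\ge Cs\log(ep/s)$, then $\risk(\cP_s)\gtrsim s\log(ep/s)/n$.
\item[(b)] If $\EE x_1^2=\infty$, $s$ is fixed, $n\le p$ and $\log p/n\to0$, then $\risk(\cP_s)=o(s\log p/n)$.
\end{itemize}
\end{theorem}

Hence, for a symmetric design covered by \citet{fyy}, their rate is minimax optimal throughout the range $2\le s\le\sqrt p$, $n\ge Cs\log p$ if and only if the variance is finite.

\section{Conclusion}

For symmetric designs with finite variance, the rate of score-based estimation cannot be improved beyond replacing $\log p$ by $\log(ep/s)$. With tail index below two, the same assumptions allow polynomially faster estimation. This requires finite shifts of the design, and it cannot be obtained by tuning gradient descent on the score statistic. Our bounds match up to constants except at $\gamma=1/2$, where a logarithmic gap remains. We have not determined the exact rate at the boundary $\gamma=2$ or under a rank constraint. We have also not treated asymmetric or unknown $p_0$.

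\appendix

\section{Proofs of Theoretical Results in \S\ref{sec:minimax}}

We repeatedly use the inequality
\begin{equation}\label{eq:normalize}
\big\|u/\|u\|_2-v/\|v\|_2\big\|_2\le2\|u-v\|_2/\|v\|_2,\qquad v\ne0 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:shift}}\label{app:shift}

\noindent\textbf{Step I: Regularity of the index.}
For a random variable $X$ with absolutely continuous density $p_X$, let $J(X)$ be its Fisher information and let
\[
\Omega_X(u)=\sup_{|v|\le u}\|p_X'(\cdot-v)-p_X'\|_{L^1}.
\]
Both quantities are convex in $p_X$ and translation invariant, so neither increases when an independent variable is added to $X$. For $\lambda>0$, we have $J(\lambda X)=J(X)/\lambda^2$ and $\Omega_{\lambda X}(u)=\Omega_X(u/\lambda)/\lambda$. If $J(X)<\infty$, then $p_X'\in L^1$, so $\Omega_X$ is bounded and tends to zero at the origin.

Let $b=\beta^*/\|\beta^*\|_\gamma$ and $Z=\la\xb,b\ra$, and relabel so that $\kappa=|b_1|=\|b\|_\infty$. Let $\zeta$ be a standard symmetric $\gamma$-stable variable with density $q$. It is known that $q(x)\le C(1+|x|)^{-1-\gamma}$ and $J(\zeta)<\infty$ \citep{zolotarev,bcg}. Hence $p_0\ge aq$ for some $a\in(0,1)$. For $j\ge2$, generate $x_j$ from $q$ if an independent Bernoulli$(a)$ variable $\chi_j$ equals one, and from $(p_0-aq)/(1-a)$ otherwise.

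Given $(\chi_j)$, the variable $Z$ has independent summands distributed as $\kappa x_1$ and $\sigma\zeta$, where $\sigma^\gamma=\sum_{j\ge2}\chi_j|b_j|^\gamma$. Put $\sigma_0=(a/4)^{1/\gamma}$. If $\kappa^\gamma\le1/2$, then $\EE\sigma^\gamma\ge a/2$ and $\sum_j|b_j|^{2\gamma}\le\kappa^\gamma$. Hoeffding's inequality then gives $\PP(\sigma<\sigma_0)\le\exp\{-a^2/(8\kappa^\gamma)\}$. Thus $\PP(\sigma<\sigma_0)\le C\kappa^2$ for all $\kappa\le1$. We use the stable summand when $\sigma\ge\sigma_0$ and the first coordinate otherwise, which yields
\[
J(Z)\le\frac{J(\zeta)}{\sigma_0^2}+CJ_0=:J_1,\qquad
\Omega_Z(u)\le\frac{\Omega_\zeta(u/\sigma_0)}{\sigma_0}+C\sup_{0<\kappa\le1}\kappa\,\Omega_{x_1}(u/\kappa).
\]
The last bound does not depend on $b$ and tends to zero as $u\to0$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\|\beta^*\|_\gamma\,\mu^*=\EE[YS_Z(Z)]\le M^{1/4}J_1^{1/2},\qquad S_Z=-p_Z'/p_Z .
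\]

\noindent\textbf{Step II: Truncation and normalization.}
As $\epsilon$ is independent of $\xb$, we have $\EE[\clip_\tau(Y)\mid\xb]=g(Z)$ for a function $g$ with $|g|\le\tau$. Let $G_0(u)=\EE g(Z+u)$, so that $G_0'(u)=-\int g(z)p_Z'(z-u)\,dz$. Since $\EE(Y-\clip_\tau(Y))^2\le M/\tau^2$, the choice $\tau=2\sqrt{J_1M}/\mu$ yields
\[
\mu/2\le G_0'(0)=\EE[\clip_\tau(Y)S_Z(Z)]\le\tau\sqrt{J_1}.
\]
By Step I, there is a constant $u_0>0$ such that $|G_0'(u)-G_0'(0)|\le\tau\Omega_Z(u_0)\le G_0'(0)/500$ for $|u|\le u_0$.

On $[-u_0,u_0]$, the derivative of $\Gamma_0(u)=\int_0^1\{G_0(uv)-G_0(-uv)\}\,dv$ is then also within a factor $1\pm0.002$ of $G_0'(0)$. Set $\ell=\mu u_0/10$. There is a unique $u_*\in(0,u_0/4)$ with $\Gamma_0(u_*)=\ell$, and $u_*\asymp1$. Take $\theta=b/u_*$ and $G(u)=G_0(u_*u)/\ell$. A change of variables gives \eqref{eq:shift}. For $|u|\le4$, the derivative $G'(u)=u_*G_0'(u_*u)/\Gamma_0(u_*)$ lies in $[0.99,1.01]$. Finally, let $t_0$ be half of the uniform lower bound on $u_*$. \qed

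\subsection{Proof of the Upper Bounds in Theorem \ref{thm:main}}\label{app:upper}

For the vector $\hat\theta$ of Algorithm~\ref{alg:fp}, define
\[
\cB=\{j:|\hat\theta_j-\theta_j|>0.01|\theta_j|\},\quad
\Xi=\sum_{j\in\cB}(\hat\theta_j^2+\theta_j^2),\quad
\Lambda=\sum_j\min\{\theta_j^2,T^{-2}\}+pT^{-2}e^{-2L}.
\]

\begin{lemma}[Coordinatewise errors]\label{lem:coord}
Let $L\ge1$ and $n\ge CL$. On $\cQ_p$,
\[
\EE\,\Xi\lesssim\Lambda,\qquad
\EE\|\hat\theta-\theta\|_2^2\lesssim\Lambda+\frac1n\sum_{j:\,|\theta_j|\ge2/T}|\theta_j|^{2-\gamma}.
\]
If $\theta_j=0$ or $|\theta_j|\ge2/T$, then $\PP(j\in\cB)\le Ce^{-2L}$.
\end{lemma}

The proof is in \S\ref{app:coord}. Put $m=s$ when working on $\cQ_s$, and $m=1$ on $\cP_s$. There is a constant $a_1>0$ such that
\begin{equation}\label{eq:anchor}
\sum_j|\theta_j|^\gamma\,\II\{|\theta_j|^\gamma\ge2a_1/m\}\ge c,
\qquad\text{and hence}\qquad
\|\theta\|_2^2\gtrsim m^{1-2/\gamma}.
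\end{equation}
On $\cQ_s$ this holds because $\|\theta\|_\gamma\asymp1$ and the omitted terms sum to at most $2a_1$. On $\cP_s$ we have $\|\beta^*\|_\gamma\le C$ and $1\le\|\beta^*\|_\infty^{2-\gamma}\|\beta^*\|_\gamma^\gamma$, so $\|\theta\|_\infty\gtrsim1$.

\begin{lemma}[Refinement]\label{lem:refine}
Let $\gamma<1/2$ and $n\ge C\max\{m,L\}$. For every model in $\cQ_p$ satisfying \eqref{eq:anchor}, Algorithm~\ref{alg:pair} satisfies
$\EE\|\hat\beta-\beta^*\|_2^2\lesssim m^{2/\gamma-1}\Lambda+(m/n)^\nu$.
\end{lemma}

The proof is in \S\ref{app:refine}. For $L=\log(ep/s)$, sparsity gives $\Lambda\le2sT^{-2}\lesssim s(L/n)^{2/\gamma}$. Thus $m^{2/\gamma-1}\Lambda$ is bounded by the first term of the claimed rate in both classes. Lemma~\ref{lem:refine} now settles the case $\gamma<1/2$.

For $\gamma\ge1/2$, Lemma~\ref{lem:coord}, \eqref{eq:normalize} and \eqref{eq:anchor} give
\begin{equation}\label{eq:upper}
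\EE\|\hat\beta-\beta^*\|_2^2\lesssim m^{2/\gamma-1}\Lambda+\frac1{n\|\theta\|_2^2}\sum_{j:\,|\theta_j|\ge2/T}|\theta_j|^{2-\gamma}.
\end{equation}
Chebyshev's sum inequality on the support gives $\sum_j|\theta_j|^{2-\gamma}\sum_j|\theta_j|^\gamma\le s\|\theta\|_2^2$. The last term of \eqref{eq:upper} is therefore $O(s/n)$ on $\cQ_s$. On $\cP_s$ we have $\|\theta\|_2\gtrsim1$. Moreover, $\sum_j|\theta_j|^{2-\gamma}$ is $O(1)$ for $\gamma\le1$, and it is $O(s^{2-2/\gamma})$ for $\gamma>1$ by H\"older's inequality. \qed

\subsubsection{Proof of Lemma \ref{lem:coord}}\label{app:coord}

\noindent\textbf{Step I: Size of the weights.}
Let $t\ge t_0/2$ and $R\ge1$, and let $I\subset[-Rt,Rt]$ be an interval of length at least $t$. Then
\begin{equation}\label{eq:weight}
\frac1{|I|}\int_I\frac{p_0(x-v)}{p_0(x)}\,dv\le CR^{1+\gamma}t^\gamma\qquad\text{for all }x\in\RR .
\end{equation}
Indeed, if $|x|\ge2Rt$, the integrand is bounded by a constant. Otherwise the left side is at most $1/\{tp_0(x)\}\lesssim(Rt)^{1+\gamma}/t$.

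\medskip\noindent\textbf{Step II: Uniform concentration.}
We claim that, for $t\ge t_0$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:conc}
\PP\Big(\sup_{t_0\le u\le t}|\hat H_j(u)-\Gamma(\theta_ju)|\ge\varepsilon\Big)\le C\exp(-cn\varepsilon^2/t^\gamma).
\end{equation}
We use two standard results. Let $\Delta$ be the largest absolute difference between the empirical and true means over a pointwise separable class of nonnegative functions with envelope $F$. If the class is VC-subgraph of bounded index, then $\EE\Delta\le C(\EE F^2/n)^{1/2}$ \citep[Theorem 2.14.1]{vdvw}. By Talagrand's inequality in the form of \citet{bousquet}, for all $z>0$,
\[
\PP\Big(\Delta\ge2\EE\Delta+\sqrt{2z\,\EE F^2/n}+2z\|F\|_\infty/n\Big)\le e^{-z}.
\]

Write $uK_u=A_u^+-A_u^-$, where $A_u^\pm(x)=\int_0^up_0(x\mp v)\,dv/p_0(x)$ is continuous and nondecreasing in $u$. Splitting $\bar Y$ into its positive and negative parts gives four classes $\{\bar Y_\pm A_u^\pm(x_j)/t:0\le u\le t\}$. Each is totally ordered, so it is VC-subgraph of index at most two. Its envelope satisfies $\EE F\le B$ and, by \eqref{eq:weight}, $F\le Ct^\gamma$. Hence $\EE F^2\le Ct^\gamma$.

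Take $z=cn\varepsilon^2/t^\gamma$. We may assume $z\ge1$, since otherwise \eqref{eq:conc} is trivial. The two results give the bound in \eqref{eq:conc} for the supremum over $u\in[t/2,t]$. Summing over the scales $t,t/2,t/4,\dots$ that are at least $t_0$ proves the claim.

\medskip\noindent\textbf{Step III: Passage times.}
Recall that $\Gamma$ is odd and $\Gamma(1)=1$, and note that $|\Gamma'-1|\le0.01$ on $[-4,4]$. Put $z_j=\max\{2|\theta_j|,1/T\}$. If $z\ge z_j$ and $u\le1/z$, then $|\Gamma(\theta_ju)|\le0.505$. Hence \eqref{eq:conc} gives
\begin{equation}\label{eq:t1}
\PP(|\hat\theta_j|\ge z)\le C\exp(-cnz^\gamma),\qquad z\ge z_j .
\end{equation}

Next, let $|\theta_j|\ge2/T$ and $0<\varepsilon\le1/2$, and put $t_*=1/|\theta_j|\in[2t_0,T/2]$. Suppose that the supremum in \eqref{eq:conc} over $[t_0,2t_*]$ is less than $\varepsilon/3$. Then $|\hat H_j|<1$ up to time $(1-\varepsilon/2)t_*$, and $|\hat H_j|>1$ at time $(1+\varepsilon/2)t_*$. Between these times $\hat H_j$ has the sign of $\theta_j$. Therefore
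\begin{equation}\label{eq:t2}
\PP(|\hat\theta_j-\theta_j|>\varepsilon|\theta_j|)\le C\exp(-cn\varepsilon^2|\theta_j|^\gamma).
\end{equation}

Since $n/T^\gamma=L/a_0$, the last assertion of the lemma follows from \eqref{eq:t1} and \eqref{eq:t2} when $a_0$ is small. For such $a_0$ we also have $z^2\exp(-cnz^\gamma)\lesssim T^{-2}e^{-2L}$ for all $z\ge1/T$. Integrating \eqref{eq:t1} thus gives
\[
\EE[\hat\theta_j^2\,\II\{|\hat\theta_j|\ge z_j\}]\lesssim T^{-2}e^{-2L}.
\]
If $|\hat\theta_j|<z_j$, then $|\hat\theta_j|\le2|\theta_j|$, because a nonzero $\hat\theta_j$ has magnitude at least $1/T$. Coordinate $j$ therefore contributes at most $5\theta_j^2\,\PP(j\in\cB)+CT^{-2}e^{-2L}$ to $\EE\,\Xi$. The first term is $O(\min\{\theta_j^2,T^{-2}\})$. This is immediate when $|\theta_j|<2/T$, and it follows from \eqref{eq:t2} otherwise. Hence $\EE\,\Xi\lesssim\Lambda$.

It remains to bound $\EE[(\hat\theta_j-\theta_j)^2\II\{j\notin\cB\}]$. It is at most $\theta_j^2$, which suffices when $|\theta_j|<2/T$. When $|\theta_j|\ge2/T$, integrating \eqref{eq:t2} over $\varepsilon\le0.01$ bounds it by $C|\theta_j|^{2-\gamma}/n$. \qed

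\subsubsection{Proof of Lemma \ref{lem:refine}}\label{app:refine}

Using half of the sample for $\hat\theta$ changes only the constants in Lemma~\ref{lem:coord}.

\medskip\noindent\textbf{Step I: The weights $\pi$.}
Let $\cG_0=\{j\notin\cB:\theta_j\ne0\}$ and $\varepsilon_1=1/\{20(2B+1)\}$. Consider the event $E_0=\{\Xi\le a_2m^{1-2/\gamma}\}$, where $a_2$ is a small constant. If $|z|^\gamma\ge a_1/m$, then $|z|^\gamma\le Cm^{2/\gamma-1}z^2$. On $E_0$, the indices in $\cB$ therefore contribute at most $Ca_2$ both to $\sum_kw_k$ and to the sum in \eqref{eq:anchor}. Every other index counted in \eqref{eq:anchor} has $w_k\ge0.99|\theta_k|^\gamma$. For small $a_2$, it follows that on $E_0$,
\begin{equation}\label{eq:pi}
\sum_kw_k\ge c,\qquad\pi(\cG_0^c)\le\varepsilon_1/2 .
\end{equation}
By Markov's inequality, $\PP(E_0^c)\lesssim m^{2/\gamma-1}\Lambda$. As the loss is at most $4$, we may condition from now on on a value of $\hat\theta$ in $E_0$.

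\medskip\noindent\textbf{Step II: Variance control.}
The updates change $\log|\vartheta_j|$ by at most $\sum_i1/R_i\le0.05$ in total. Thus $|\vartheta_j|\asymp|\hat\theta_j|$ and $1/|\vartheta_j|\ge t_0/2$ throughout. Fix a round $i$, condition on the earlier rounds, and write $R=R_i$ and $U_{jk}=U_{jk}^\pm$. We apply \eqref{eq:weight} first to the average over $W$ given $V$, and then to the average over $V$. This gives
\[
U_{jk}\le CR^{1+\gamma}|\hat\theta_j|^{-\gamma}\cdot R^\gamma|\hat\theta_k|^{-\gamma},
\qquad
\EE[U_{jk}\mid x_j]\le CR^{1+\gamma}|\hat\theta_j|^{-\gamma}.
\]
The variables $U_{jk}$, $k\ne j$, are nonnegative, have mean one, and are independent given $x_j$. By \eqref{eq:pi}, $\pi_k|\hat\theta_k|^{-\gamma}\le C$. Therefore
\[
\EE\Big(\sum_{k\ne j}\pi_kU_{jk}\Big)^2
\lesssim R^{1+2\gamma}|\hat\theta_j|^{-\gamma}\sum_{k:\,\pi_k>0}\pi_k^2|\hat\theta_k|^{-\gamma}+R^{1+\gamma}|\hat\theta_j|^{-\gamma}
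\lesssim R^{1+2\gamma}|\hat\theta_j|^{-\gamma}.
\]

Let $D_j=\EE[\bar Y\Psi_j]$, and let $F_{ij}$ be the event that $|\hat D_j-D_j|>0.1$ in round $i$. For $j\in\cG_0$, Chebyshev's inequality shows that a batch average errs by more than $0.1$ with probability at most
\[
\frac{CR_i^{1+2\gamma}}{n_i|\theta_j|^\gamma}\lesssim\frac{2^{-3(N-i)/4}}{m|\theta_j|^\gamma}.
\]
Here we used $n_i\asymp2^{-(N-i)/4}n$ and $R_i^{1+2\gamma}\le2^{-(N-i)}n/m$. The median errs only if three batch averages do, so
\begin{equation}\label{eq:fail}
\PP(F_{ij})\lesssim2^{-9(N-i)/4}(m|\theta_j|^\gamma)^{-3},\qquad j\in\cG_0 .
\end{equation}

\noindent\textbf{Step III: Contraction.}
For $j\in\cG_0$, let $\xi_j^{(i)}=\log(\theta_j/\vartheta_j)$ after $i$ rounds. Then $|\xi_j^{(0)}|\le1/(2R_0)$, and $|\xi_j^{(i)}|\le1/16$ for all $i$. Define $\cG_{i+1}=\{j\in\cG_i:F_{ij}\text{ does not occur}\}$. Let $I$ be the first $i\le N$ with $\pi(\cG_i^c)>\varepsilon_1$, and let $I=N$ if there is none. We construct centers $z_0=0,z_1,\dots,z_I$ with $|z_{i+1}-z_i|\le1/(2R_i)$ and
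\begin{equation}\label{eq:induct}
|\xi_j^{(i)}-z_i|\le1/(2R_i)\qquad\text{for all }j\in\cG_i,\ i\le I .
\end{equation}

Suppose that \eqref{eq:induct} holds for some $i<I$. Drop the superscript and put $\rho_k=\theta_k/\vartheta_k$. By \eqref{eq:shift}, $D_j=\sum_k\pi_kD_{jk}$, where
\[
D_{jk}=\EE_{V,W}\big[G(W\rho_j+V(\rho_j-\rho_k))-G(W\rho_j-V(\rho_j-\rho_k))\big].
\]
In particular, $D_{jj}=0$ and $|D_{jk}|\le2B$. For $j,k\in\cG_i$, we have $R_i|\xi_j-\xi_k|\le1$, and $\rho_j-\rho_k$ equals $\xi_j-\xi_k$ times a factor in $[e^{-1/16},e^{1/16}]$. The arguments of $G$ then lie in $[-4,4]$. Since $2\EE V=R_i$, we obtain $|D_{jk}-R_i(\xi_j-\xi_k)|\le0.1$.

Let $z_{i+1}$ be the $\pi$-weighted mean of $\xi_k$ over $k\in\cG_i$. Then $|z_{i+1}-z_i|\le1/(2R_i)$, and for $j\in\cG_{i+1}$,
\[
|\hat D_j-R_i(\xi_j-z_{i+1})|\le0.1+0.1+(2B+1)\varepsilon_1=1/4 .
\]
Clipping $\hat D_j$ preserves this inequality, because $R_i|\xi_j-z_{i+1}|\le1$. The update subtracts $\clip_1(\hat D_j)/R_i$ from $\xi_j$. Hence $|\xi_j^{(i+1)}-z_{i+1}|\le1/(4R_i)=1/(2R_{i+1})$, which completes the induction.

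\medskip\noindent\textbf{Step IV: The risk.}
Every $k\in\cG_0$ with $\pi_k>0$ satisfies $m|\theta_k|^\gamma\gtrsim1$. By \eqref{eq:pi}, \eqref{eq:fail} and Markov's inequality applied to $\pi(\cG_0\setminus\cG_i)$, we have $\PP(I\le i)\lesssim2^{-9(N-i)/4}$. Since $R_i^{-2}=4^{N-i}R_N^{-2}$, it follows that $\EE R_I^{-2}\lesssim R_N^{-2}$.

For $j\in\cG_0$, let $i\le I$ be the last index with $j\in\cG_i$. Either $i=I$ or $F_{ij}$ occurs. From round $i$ on, $\xi_j$ moves by at most $2/R_i$ and the center moves by at most $1/R_i$. Thus $|\xi_j^{(N)}-z_I|\le4/R_i$, and \eqref{eq:fail} gives
\[
\EE(\xi_j^{(N)}-z_I)^2\lesssim\EE R_I^{-2}+\sum_{i<N}R_i^{-2}\PP(F_{ij})\lesssim R_N^{-2}\{1+(m|\theta_j|^\gamma)^{-3}\}.
\]
A coordinate outside $\cG_0$ either belongs to $\cB$ or has $\theta_j=\vartheta_j=0$. As $|z_I|\le1/R_0$, we conclude that
\[
\EE\|\vartheta-e^{-z_I}\theta\|_2^2\lesssim\Xi+R_N^{-2}\Big(\|\theta\|_2^2+m^{-3}\sum_{j:\,m|\theta_j|^\gamma\le1}|\theta_j|^{2-3\gamma}\Big).
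\]
Since $\gamma<1/2$, each term of the last sum is at most $m^{4-2/\gamma}|\theta_j|^\gamma$. By \eqref{eq:anchor}, the parenthesis is therefore $O(\|\theta\|_2^2)$. Finally, $R_N^{-2}\asymp(m/n)^\nu$. Applying \eqref{eq:normalize} and averaging over $\hat\theta$ proves the lemma. \qed

\subsection{Proof of the Lower Bounds in Theorem \ref{thm:main}}\label{app:lower}

\noindent\textbf{Step I: The models.}
Truncate each summand $v_jx_j$ to zero when its magnitude exceeds one. The truncated summands are centered by symmetry, so
\begin{equation}\label{eq:orlicz}
\EE\min\{1,\la\xb,v\ra^2\}\le\sum_j\EE\min\{1,v_j^2x_j^2\}\le C\|v\|_\gamma^\gamma .
\end{equation}
In particular, $\PP(|\la\xb,b\ra|\ge t)\le Ct^{-\gamma}$ whenever $\|b\|_\gamma^\gamma\le5$. Choose a constant $A\ge1$ for which this bound is at most $1/2$ at $t=A$. Fix a smooth odd function $f_0$ with $\II_{[-A,A]}\le f_0'\le\II_{[-2A,2A]}$. For $\|b\|_\gamma^\gamma\le5$, let $P_b$ be the law of the sample when
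\begin{equation}\label{eq:model}
Y=2\mu\{f_0(\la\xb,b\ra)+\epsilon_0\},\qquad\epsilon_0\sim N(0,1).
\end{equation}
This is a SIM with $\beta^*=b/\|b\|_2$, $\mu^*\ge\mu\|b\|_2$ and $\EE Y^4\le M$. Since $f_0$ is bounded and Lipschitz, \eqref{eq:orlicz} gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_b,P_{b'})=\frac n2\EE\{f_0(\la\xb,b\ra)-f_0(\la\xb,b'\ra)\}^2\le Cn\|b-b'\|_\gamma^\gamma .
\end{equation}
A relative change in one coordinate satisfies a stronger bound, which is proved in \S\ref{app:cancel}.

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $\|b\|_\gamma^\gamma\le5$, and obtain $b'$ from $b$ by multiplying $b_j$ by $1+\delta$, where $0<\delta\le1$. Then $\mathrm{KL}(P_b,P_{b'})\le Cn|b_j|^\gamma\omega(\delta)$. Here $\omega(\delta)=\delta^{2/\nu}$ if $\gamma\ne1/2$, and $\omega(\delta)=\delta^2\log(e/\delta)$ if $\gamma=1/2$.
\end{lemma}

\noindent\textbf{Step II: Reduction to estimating $b$.}
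Let $1\le m\le k\le s/2$. We use vectors $b$ whose first $m$ entries equal $m^{-1/\gamma}$ and which have $k$ further nonzero entries, each of magnitude at most $2k^{-1/\gamma}$. These satisfy
\begin{equation}\label{eq:family}
1\le\|b\|_\gamma^\gamma\le5,\qquad m^{1-2/\gamma}\le\|b\|_2^2\le5m^{1-2/\gamma}.
\end{equation}
The model \eqref{eq:model} therefore lies in $\cQ_s$, and it lies in $\cP_s$ if $m=1$.

With $\beta=b/\|b\|_2$, we have $b=m^{1/2-1/\gamma}\beta/\|\beta_{1:m}\|_2$ and $\|\beta_{1:m}\|_2\ge5^{-1/2}$. Hence any two such vectors satisfy $\|\beta-\beta'\|_2^2\gtrsim m^{2/\gamma-1}\|b-b'\|_2^2$. Given an estimator $\hat\beta$ and a finite family of such vectors, let $\hat b$ be the member whose direction is closest to $\hat\beta$. By the triangle inequality,
\begin{equation}\label{eq:reduce}
\|\hat\beta-\beta\|_2^2\gtrsim m^{2/\gamma-1}\|\hat b-b\|_2^2 .
\end{equation}

We use the following testing bound. Suppose that an even number $N'$ of equally likely hypotheses have pairwise divergences at most $(\log N')/8$. Then every test errs with probability at least $1/4$. This follows from Pinsker's inequality for $N'=2$ and from Fano's inequality for $N'\ge4$.

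\medskip\noindent\textbf{Step III: Unknown support.}
Let $k=\lfloor s/2\rfloor$. Among the last $p-m$ coordinates, choose $k$ disjoint blocks of size $\lfloor p/s\rfloor$. Independently in each block, give a uniformly chosen coordinate the value $\pm\delta$ with a random sign, where $\delta=(cL/n)^{1/\gamma}\le k^{-1/\gamma}$.

Each block has $N'=2\lfloor p/s\rfloor$ possible values, and $\log N'\asymp L$. For small $c$, \eqref{eq:kl} shows that the testing bound applies to each block conditionally on the others. Thus $\EE\|\hat b-b\|_2^2\gtrsim k\delta^2$. By \eqref{eq:reduce}, the risk is at least of order $m^{2/\gamma-1}s(L/n)^{2/\gamma}$. The choices $m=k$ and $m=1$ give the first terms for $\cQ_s$ and $\cP_s$.

\medskip\noindent\textbf{Step IV: Known support.}
Give each of $k$ fixed coordinates, independently and with equal probability, the value $k^{-1/\gamma}$ or $(1+\delta)k^{-1/\gamma}$, where $\omega(\delta)=ck/n$ and $\delta\le1$. By Lemma~\ref{lem:cancel}, the testing bound applies to each coordinate conditionally on the others. By \eqref{eq:reduce}, the risk is at least of order $(m/k)^{2/\gamma-1}\delta^2$. Here $\delta^2\asymp(k/n)^\nu$ for $\gamma\ne1/2$, and $\delta^2\gtrsim k/(n\log n)$ for $\gamma=1/2$.

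For $\cQ_s$, take $m=k=\lfloor s/2\rfloor$. For $\cP_s$, take $m=1$, with $k=\lfloor s/2\rfloor$ if $\gamma>1$ and $k=1$ otherwise. These choices give the second terms. \qed

\subsubsection{Proof of Lemma \ref{lem:cancel}}\label{app:cancel}

Let $X=b_jx_j$ and $Z=\sum_{l\ne j}b_lx_l$. These variables are independent. The density of $X$ at $u$ is at most $C|b_j|^\gamma|u|^{-1-\gamma}$, and $\PP(|Z|\ge t)\le Ct^{-\gamma}$. The difference
\[
\Delta=f_0(Z+(1+\delta)X)-f_0(Z+X)
\]
satisfies $|\Delta|\le C\min\{1,\delta|X|\}$. As $\gamma<2$, the event $|X|\le4A$ contributes at most $C|b_j|^\gamma\delta^2$ to $\EE\Delta^2$.

Now let $R\le|X|\le2R$ with $R\ge4A$. If $\Delta\ne0$, the segment from $Z+X$ to $Z+(1+\delta)X$ meets $[-2A,2A]$. This forces $|Z|\ge R/2$ and $|Z+X|\le2A+2\delta R$. Conditioning on $Z$, we obtain
\[
\PP(R\le|X|\le2R,\ \Delta\ne0)\lesssim R^{-\gamma}\cdot|b_j|^\gamma R^{-1-\gamma}(1+\delta R).
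\]
Summing over $R=4A,8A,16A,\dots$ gives
\[
\EE\Delta^2\lesssim|b_j|^\gamma\Big(\delta^2+\sum_{R\le1/\delta}\delta^2R^{1-2\gamma}+\sum_{R>1/\delta}\delta R^{-2\gamma}\Big)\lesssim|b_j|^\gamma\omega(\delta).
\]
The lemma follows from the equality in \eqref{eq:kl}. \qed

\subsection{Proofs of Theorem \ref{thm:select} and Corollary \ref{cor:dense}}

Since $|\theta_j|\asymp|\beta_j^*|/\|\beta^*\|_\gamma$, the first part of Theorem~\ref{thm:select} follows from the last assertion of Lemma~\ref{lem:coord} and a union bound. The converse is the testing bound in Step III of \S\ref{app:lower} with $s=2$ and $m=k=1$.

For Corollary~\ref{cor:dense}, take $L=\log(ep)$ and $m=1$. Since $\min\{\theta_j^2,T^{-2}\}\le|\theta_j|^\gamma T^{\gamma-2}$, we have $\Lambda\lesssim T^{\gamma-2}\asymp(L/n)^{2/\gamma-1}$. Lemma~\ref{lem:refine} gives the claim for $\gamma<1/2$. The last term of \eqref{eq:upper} is $O(1/n)$ for $1/2\le\gamma\le1$. For $\gamma>1$ it is $O(T^{2\gamma-2}/n)=O(T^{\gamma-2})$, because $T^\gamma\le n$.

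When $p\ge n^2$, the matching lower bound is Theorem~\ref{thm:main} with $s\asymp n/\log(ep)$ if $\gamma\neq1/2$. At $\gamma=1/2$, sharpness is understood with the logarithmic gap stated in that theorem. The matrix statement is the upper bound with $p=d^2$, since the entries of the matrix covariate are i.i.d. \qed

\section{Proofs of Theoretical Results in \S\ref{sec:score}}

\subsection{Proof of Theorem \ref{thm:gd}}

\noindent\textbf{Step I: The iterates are order-respecting.}
The coordinates of \eqref{eq:gd} evolve separately, and changing the sign of $\Phi_j$ exchanges $w$ and $v$. It suffices to consider a coordinate with $\phi=\Phi_j\ge0$. Its residual $r_t=\phi-\beta_t$ satisfies
\[
r_{t+1}=r_t\{1-2\eta(\beta_t+2v_t^2)-\eta^2r_t\beta_t\}.
\]
If $0\le\beta_t\le\phi$ and $0<v_t\le\alpha$, the stepsize condition puts the factor in braces in $[0,1]$. By induction, $0\le\beta_t\le\beta_{t+1}\le\phi$ and $0<v_t\le\alpha$ for all $t$.

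Compare this with a second coordinate having $\phi'\ge2\phi$. As long as $\beta_t'\le\phi'/2$, we have $r_t'\ge\phi\ge r_t$. Up to the first time that $\beta_t'$ exceeds $\phi'/2$, it follows that $w_t'\ge w_t$ and $v_t'\le v_t$, so $\beta_t'\ge\beta_t$. From that time on, $\beta_t'\ge\phi\ge\beta_t$.

\medskip\noindent\textbf{Step II: The example.}
Let $\delta=a\sqrt{\log p/n}$ for a small constant $a$, and let $k=\min\{\lfloor s/2\rfloor,\lfloor\delta^{-\gamma}\rfloor\}$. Take $m=1$ for $\cP_s$ and $m=k$ for $\cQ_s$. Let $b$ have $m$ entries equal to $m^{-1/\gamma}$, another $k$ \emph{weak} entries equal to $\delta$, and zeros elsewhere. Then \eqref{eq:family} holds. Use the model \eqref{eq:model} with $\epsilon_0$ uniform on $\{-3A,3A\}$, so that $|Y|\asymp1$ almost surely.

For a weak coordinate, Stein's identity gives $|\EE\Phi_j|\le2\mu\delta$, and $\mathrm{Var}(\Phi_j)\le C/n$. Hence $\PP(|\Phi_j|>3\mu\delta)\le C/(a^2\log p)$. For large $p$, Markov's inequality shows that, with probability at least $3/4$, at least $k/2$ weak coordinates satisfy $|\Phi_j|\le3\mu\delta$.

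Given the responses, the statistics $\Phi_j$ of the zero coordinates are i.i.d. Each is an average of independent, bounded, symmetric terms with variances of constant order. Split the sample into $q=\lfloor c_1\log p\rfloor$ nearly equal groups. By the Paley--Zygmund inequality and symmetry, each group sum exceeds $c_2\sqrt{n/q}$ with probability at least $c_2$, where $c_2$ does not depend on $c_1$. For small $c_1$, therefore,
\[
\PP\big(\Phi_j\ge c_2\sqrt{q/n}\ \big|\ y_1,\dots,y_n\big)\ge c_2^{\,q}\ge p^{-1/4}.
\]
Choose $a$ so that $6\mu\delta\le c_2\sqrt{q/n}$. There are at least $p/2$ zero coordinates. For large $p$, with probability at least $3/4$, at least $\sqrt p\ge k$ of them satisfy $\Phi_j\ge6\mu\delta$.

On the intersection of the two events, match at least $k/2$ weak coordinates $j$ with distinct zero coordinates $j'$ such that $|\Phi_{j'}|\ge2|\Phi_j|$. Every order-respecting vector satisfies
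\[
(\hat\beta_j-\beta_j^*)^2+\hat\beta_{j'}^2\ge(\hat\beta_j-\beta_j^*)^2+\hat\beta_j^2\ge(\beta_j^*)^2/2 .
\]
Summing over the pairs and using \eqref{eq:family} gives $\|\hat\beta-\beta^*\|_2^2\gtrsim m^{2/\gamma-1}k\delta^2$. The two choices of $m$ give the stated bounds. \qed

\subsection{Proof of Theorem \ref{thm:iff}}

For part (a), finite variance gives \eqref{eq:orlicz} with $\gamma=2$. Steps I--III of \S\ref{app:lower} then apply with $\gamma=2$ and $m=1$, and Lemma~\ref{lem:cancel} is not needed.

For part (b), constants may also depend on $s$. For the analysis, relabel so that $|\beta_1^*|\ge s^{-1/2}$, and let $Z=\la\xb,\beta^*\ra$. Then $J(Z)\le sJ_0$. As in \S\ref{app:shift}, choose a constant $\tau$ such that $\check Y=\clip_\tau(Y)$ and $g(Z)=\EE[\check Y\mid\xb]$ satisfy
\[
\check\mu:=\frac{d}{du}\EE g(Z+u)\Big|_{u=0}\ge\mu/2 .
\]
Differentiating with respect to a shift of $x_j$ gives $\EE[\check YS(x_j)]=\check\mu\beta_j^*$.

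For $j\ne1$, let $G_j(u)=\EE g(Z-\beta_j^*x_j+u)$, so that $\EE[\check Y\mid x_j]=G_j(\beta_j^*x_j)$. Integrating over $x_1$ first, we obtain
\[
|G_j'(u)-\check\mu|\le\tau\sqrt s\;\EE\,\Omega_{x_1}\big(\sqrt s\,|u-\beta_j^*x_j|\big).
\]
By dominated convergence, there is a constant $u_0\in(0,s^{-1/2})$ such that $G_j'(u)\ge\mu/4$ whenever $|u|\le u_0$ and $|\beta_j^*|\le u_0$.

Fix a large $R\ge1$, and put $h_1(x)=x\,\II\{|x|\le R\}$ and $V_R=\EE h_1(x_1)^2>0$. Let $h_2$ be the score $S$ clipped at a level high enough that $\tau\EE|S(x_1)-h_2(x_1)|\le\mu u_0/(4R)$. Both functions are odd and bounded, so $\EE[\check Yh_1(x_j)]=\EE[\check Yh_2(x_j)]=0$ when $\beta_j^*=0$. Furthermore,
\begin{align*}
|\EE[\check Yh_1(x_j)]|&\ge\mu|\beta_j^*|V_R/4&&\text{if }|\beta_j^*|\le u_0/R,\\
|\EE[\check Yh_2(x_j)]|&\ge\mu u_0/(4R)&&\text{if }|\beta_j^*|>u_0/R .
\end{align*}
The first bound follows from $\EE[\check Yh_1(x_j)]=\EE[\{G_j(\beta_j^*x_j)-G_j(0)\}h_1(x_j)]$.

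Estimate these $2p$ means on half of the sample. Put $\lambda_1=C\sqrt{V_R\log p/n}$, with $C$ independent of $R$, and $\lambda_2=\mu u_0/(10R)$. Once $\log p/n$ is small enough in terms of $R$, Bernstein's inequality shows that all errors for $h_1$ and $h_2$ are at most $\lambda_1$ and $\lambda_2$, respectively, with probability at least $1-4p^{-2}$. Select $j$ if either of its empirical means exceeds the corresponding threshold in magnitude. On the event above, no zero coordinate is selected, and every missed coordinate satisfies
\[
|\beta_j^*|\le8\lambda_1/(\mu V_R)\lesssim\sqrt{\log p/(nV_R)} .
\]

On the other half of the sample, estimate $\check\mu\beta_j^*$ for each selected $j$ by the average of $\check yS(x_j)$, which has variance $O(1/n)$. Set the remaining coordinates to zero and normalize. By \eqref{eq:normalize},
\[
\risk(\cP_s)\le C\Big(\frac1n+\frac{\log p}{nV_R}+\frac1{p^2}\Big),
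\]
with $C$ independent of $R$. Under the hypotheses of part (b), we have $p\ge n\to\infty$. Hence $\limsup n\,\risk(\cP_s)/\log p\le C/V_R$. Infinite variance means that $V_R\to\infty$ as $R\to\infty$, which completes the proof. \qed

\end{document}
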